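\documentclass[10pt]{article}

\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage{amsmath, amssymb, amsthm}
\usepackage{fullpage}
\usepackage[colorlinks=true]{hyperref}

\newcommand{\Z}{\mathbb{Z}}
\newcommand{\bs}{\setminus}
\newcommand{\zero}{\mathbf{0}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\Ex}{\mathbb{E}}
\DeclareMathOperator{\rank}{rank}

\newtheorem{thm}{Theorem}[section]
\newtheorem{clm}[thm]{Claim}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lmma}[thm]{Lemma}
\newtheorem{fact}[thm]{Fact}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}

\title{Identifying Small Cuts via Circulations of Near-Minimum Length}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We determine, up to an additive constant, how many bits a circulation needs in order to identify the cut pairs or the cut vertices of a graph. A $b$-bit circulation labels the edges with vectors of $\Z_2^b$ that sum to zero at each vertex. Pritchard and Thurimella gave three tests that read the cut edges, cut pairs and cut vertices off a random circulation. We ask how small $b$ can be if the circulation is chosen deliberately and a test must never err. For cut edges, Jaeger's 8-flow theorem says that three bits suffice.

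For cut vertices, we prove that in a 2-connected graph of maximum degree $\Delta\ge 3$ the minimum is $\Delta-1$ or $\Delta$. A $\Delta$-bit solution can be found in polynomial time, and deciding between the two values is NP-hard. For cut edges and cut pairs together, we prove that on every graph the minimum is within an additive constant of the pigeonhole bound. Equivalently, every 3-edge-connected graph with $m$ edges has a nowhere-zero flow with pairwise distinct values in a group $\Z_2^b$ of order $O(m)$.

For edge cuts of size at most $k$, where $k\ge3$ is fixed, the pigeonhole bound of about $\lfloor k/2\rfloor\log_2 m$ bits cannot always be attained: some graphs need $(\lfloor k/2\rfloor+1-2/k-o(1))\log_2 m$ bits.
\end{abstract}

\section{Introduction}\label{sec:intro}
Let $G=(V,E)$ be a connected loopless graph with $n\ge2$ vertices, $m$ edges and maximum degree $\Delta$. Parallel edges are allowed. A \emph{$b$-bit circulation} gives each edge $e$ a label $\phi(e)\in\Z_2^b$, so that the labels around every vertex add up to $\zero$. We call $b$ its \emph{length}. Pritchard \& Thurimella \cite{PT11} find the small cuts of $G$ by applying three tests to a random circulation:
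\begin{itemize}
\item An edge $e$ is declared a \emph{cut edge} if $\phi(e)=\zero$.
\item Two edges $e,f$ are declared a \emph{cut pair} (a minimal disconnecting set of two edges) if $\phi(e)=\phi(f)\neq\zero$.
\item A vertex $v$ of degree $d(v)$ is declared a \emph{cut vertex} if the labels around it have rank less than $d(v)-1$.
\end{itemize}
Whatever the circulation, these tests report every true cut, so their only errors are false alarms. Our question is: \emph{how short can a circulation be if it raises no false alarm?}

For the first test this is a classical question in disguise. A circulation with no false alarm is a flow that vanishes only on cut edges, and Jaeger's 8-flow theorem \cite{Jae79} provides one of length 3, however large the graph is. We have not found the question in the literature for the other two tests. Each has an evident lower bound. Edges that must be told apart need different labels, and a rank of $d(v)-1$ needs that many coordinates. We show that both bounds are tight up to an additive constant on every graph. We also show that this stops being true at cuts of three edges.

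{\bf Faithful Circulations.} For $Y\subseteq V$, the \emph{induced edge cut} $\delta(Y)$ consists of the edges that join $Y$ to $V\bs Y$. Write $\phi(F)=\sum_{e\in F}\phi(e)$. Every circulation has $\phi(\delta(Y))=\zero$. We say that $\phi$ is \emph{$k$-faithful} if, conversely, every set $F$ of at most $k$ edges with $\phi(F)=\zero$ is an induced edge cut. Thus $\phi$ is 2-faithful exactly when the first two tests are correct. We say that $\phi$ is \emph{vertex-faithful} if the third test is correct. Let $b_k(G)$ and $b_V(G)$ be the minimum lengths of a $k$-faithful and of a vertex-faithful circulation.

Two parameters describe the answers. Among the edges that are not cut edges, being equal or forming a cut pair is an equivalence relation; let $m^*\le m$ be the number of its classes. Let $\Delta^*\le\Delta$ be the largest degree of a vertex that is not a cut vertex. Throughout, $\log$ has base 2.

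\subsection{Existing Results}
{\bf Sampling.} In a uniformly random $b$-bit circulation, a set that is not an induced edge cut sums to $\zero$ with probability $2^{-b}$ \cite{PT11}. To make the error probability at most $1/n$, Pritchard \& Thurimella use $\lceil\log(nm^2)\rceil$ bits for cut pairs and $\lceil\Delta+2\log n\rceil$ bits for cut vertices. If only existence is wanted, the same union bounds give $b_k(G)\le k\log m+O(1)$ and $b_V(G)\le\Delta+\log n+O(1)$. We know of no better published bounds for general graphs when $k\ge2$. For cut pairs, uniform sampling cannot do better. In a 3-edge-connected graph at least $m/3$ edges lie outside a spanning tree, and their labels are independent, so the birthday bound applies.

{\bf Nowhere-Zero Flows.} Jaeger's theorem states that $b_1(G)\le3$, and the Petersen graph needs three bits. Several later results ask a flow to avoid more than the value zero. Langhede \& Thomassen \cite{LT20} treat a fixed list of forbidden values on each edge. Luko\v{t}ka \cite{Luk26} shows that a 3-edge-connected graph has a nowhere-zero integer flow with values $O(\Delta)$ in which \emph{adjacent} edges have different absolute values. Flows whose values are exactly $1,\dots,m$ have been studied for special families under the name \emph{conservative graphs} \cite{BBS80}.

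\subsection{Our Contributions}
Table~\ref{tab:results} places our bounds beside the earlier ones. The results concern the length of a circulation. The constructions take polynomial time, but they do not make finding cuts any faster.

{\bf Cut Vertices.} We prove that $\Delta^*-1\le b_V(G)\le\max\{\Delta^*,3\}$ for every graph, which removes the dependence on $n$. So a 2-connected graph with $\Delta\ge3$ has a $\Z_2^\Delta$-flow in which no nonempty proper subset of the edges at a vertex sums to zero. For $\Delta=3$ this is the 8-flow theorem for cubic graphs. As in Vizing's theorem on edge colouring, the optimum takes one of two consecutive values, the larger is attained by a deterministic algorithm, and it is NP-hard to tell which one is correct.

{\bf Cut Pairs.} We prove that $b_2(G)=\log(m^*+1)+O(1)$ for every graph, using a Las Vegas construction. A greedy choice along cycles of logarithmic length already works in a group of order $O(m\log m)$; the difficulty lies in reaching order $O(m)$. For this we construct a cycle basis in which the number of cycles that bring in $\ell$ new edges decays exponentially with $\ell$.

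{\bf Larger Cuts.} Fix $k$. BCH codes give labels of $\lfloor k/2\rfloor\log m+O(1)$ bits such that no nonempty set of at most $k$ edges sums to zero, and this matches the pigeonhole bound \cite{MS77}. For $k\le2$, the results above show that forcing the cuts to sum to zero costs only $O(1)$ further bits. For each $k\ge3$ we prove that on some graphs it costs at least $(1-2/k-o(1))\log m$ further bits. Our upper bound is $(k-1+o(1))\log m$, so we do not determine the leading constant for any $k\ge3$.

\begin{table}[ht]
\begin{center}
\begin{tabular}{cccc}
\hline\hline
 & Cuts Identified & Bits & Graphs\\
\hline
\cite{Jae79} & Edges & $\le 3$ & all\\
\cite{PT11} & Edges \& Pairs & $\le 2\log m+O(1)$ & all\\
\cite{PT11} & Vertices & $\le\Delta+\log n+O(1)$ & all\\
\cite{PT11} & At most $k$ edges & $\le k\log m+O(1)$ & all\\
Theorem~\ref{thm:pairs}\dag & Edges \& Pairs & $\log(m^*+1)+O(1)$ & all\\
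Theorem~\ref{thm:vertices}\dag & Vertices & between $\Delta^*-1$ and $\max\{\Delta^*,3\}$ & all\\
Proposition~\ref{prop:greedy}\dag & At most $k$ edges & $\le(k-1+o(1))\log m$ & all\\
Theorem~\ref{thm:lower}\dag & At most $k$ edges & $\ge(\lfloor k/2\rfloor+1-2/k-o(1))\log m$ & some\\
\hline\hline
\end{tabular}
\caption{The minimum length of a circulation with no false alarm. New bounds are marked \dag, and $k\ge3$ is fixed. The rows for \cite{PT11} give what sampling yields by a union bound.}\label{tab:results}
\end{center}
\end{table}

\subsection{Other Related Work}
Dory \& Parter \cite{DP21} use random circulations as labels for connectivity queries under edge faults. Long, Pettie \& Saranurak \cite{LPS26} obtain deterministic labels of $O(\log^2n)$ bits from the sparse cycle bases of Knauer \cite{Kna26}. Those labels are lists of cycle names and are not circulations. Parter \& Petruschka \cite{PP22} avoid the dependence on $\Delta$ in distributed cut vertex detection by a method other than the rank test.

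The dual of our cut pair problem is to label vertices so that the differences along edges are distinct. Over the integers, Bollob\'as \& Pikhurko \cite{BP05} showed that this can require a range of size $m^{4/3-o(1)}$, in contrast to our linear bound for flows.

Several of our tools are borrowed. Fixing a flow one cycle at a time, in the reverse of a contraction order, is familiar from Seymour's 6-flow theorem \cite{Sey81}. Cycle bases built from successive short cycles appear in \cite{Riz09}, and growing a ball until it stops expanding is due to Awerbuch \cite{Awe85}. The last step of our cut vertex algorithm, a cover by three independent sets, follows Jaeger's proof. The lower bound uses the counting method of Kleitman \& Winston \cite{KW82}, in the way it has been applied to Sidon sets and $B_h$-sets \cite{KLRS15,DKLRS18}.

\subsection{Organization of the Paper}
Section~\ref{sec:prelim} restates faithfulness in linear-algebraic terms. Section~\ref{sec:basis} constructs the cycle basis, and Section~\ref{sec:pairs} applies it to cut pairs. Section~\ref{sec:vertices} treats cut vertices and relies only on Section~\ref{sec:prelim}. Section~\ref{sec:larger} contains the bounds for larger cuts, and Section~\ref{sec:future} lists open problems.

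\section{Preliminaries on Circulations}\label{sec:prelim}
We regard edge sets as vectors of $\Z_2^E$, so that $+$ is symmetric difference. The induced edge cuts form the \emph{cut space}. An edge set with even degree at every vertex is a \emph{binary circulation}, and these form the \emph{cycle space}. Contracting edges may create loops. A loop adds two to the degree of its vertex and lies in no induced edge cut. The following standard fact (see \cite[\S2]{PT11}) holds also for disconnected graphs and graphs with loops.

\begin{fact}\label{fact:orth}
An edge set is an induced edge cut if and only if it meets every binary circulation in an even number of edges.
\end{fact}

Let $W$ be the quotient of $\Z_2^E$ by the cut space. Write $[F]\in W$ for the \emph{class} of an edge set $F$, and $[e]$ for $[\{e\}]$. Let $V^*$ be the set of vertices that are not cut vertices. The \emph{local space} of $v\in V^*$ is $W_v:=\{[F]\mid F\subseteq\delta(v)\}$.

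\begin{prop}\label{prop:linear}
(a) The rule $[F]\mapsto\phi(F)$ identifies the $b$-bit circulations with the linear maps $W\to\Z_2^b$. (b) A circulation is $k$-faithful if and only if it is nonzero on every nonzero sum of at most $k$ classes $[e]$. (c) For $v\in V^*$, the only subsets of $\delta(v)$ with class zero are $\varnothing$ and $\delta(v)$. Hence $\dim W_v=d(v)-1$, and a circulation is vertex-faithful if and only if it is injective on every local space.
\end{prop}
\begin{proof}
Part (a) holds because the sets $\delta(v)$ span the cut space, and (b) restates the definition. For (c), suppose $\delta(Y)\subseteq\delta(v)$. As $G-v$ is connected, $Y$ contains all or none of its vertices, so $\delta(Y)$ is $\varnothing$ or $\delta(v)$. The labels around $v$ span $\phi(W_v)$, so their rank is $d(v)-1$ exactly when $\phi$ is injective on $W_v$. At a cut vertex the test is always correct, since $\delta(v)$ splits into two nonempty induced edge cuts.
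\end{proof}

An edge $e$ is a cut edge exactly when $[e]=0$, and two other edges form a cut pair exactly when their classes agree. So $m^*$ is the number of distinct nonzero classes $[e]$, and a 2-faithful circulation gives them distinct nonzero labels.

\begin{cor}\label{cor:easy}
Every graph has $b_2(G)\ge\log(m^*+1)$ and $b_V(G)\ge\Delta^*-1$.
\end{cor}

We call a connected graph \emph{3-edge-connected} if it has no induced edge cut of size one or two. This includes a single vertex with loops, and it is preserved by contraction.

\begin{prop}\label{prop:reduce}
From $G$ we can compute in polynomial time a 3-edge-connected graph with $m^*$ edges whose $k$-faithful $b$-bit circulations correspond to those of $G$, for all $k$ and $b$.
\end{prop}
\begin{proof}
Suppose that $[e]=0$, or that $[e]=[f]$ for another edge $f$. The induced edge cuts of $G/e$ are the induced edge cuts of $G$ that avoid $e$. Hence the inclusion of $E\bs\{e\}$ in $E$ induces an injective linear map from the space $W$ of $G/e$ to that of $G$. By the choice of $e$, this map is onto and preserves the set of nonzero edge classes. By Proposition~\ref{prop:linear}(b) we may replace $G$ by $G/e$. We repeat until the edge classes are distinct and nonzero.
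\end{proof}

\section{A Cycle Basis with Few Long Ears}\label{sec:basis}
In this section $G$ is 3-edge-connected and $m\ge1$. Given an ordered basis $z_1,\dots,z_\nu$ of the cycle space, its $t$th \emph{ear} is
\[
P_t:=z_t\bs(z_1\cup\dots\cup z_{t-1}),
\]
and we write $\ell_t:=|P_t|$. An ear in this sense need not be a path. Since $G$ has no cut edge, every edge lies in some $z_t$, so the ears partition $E$.

Later we will build a circulation $\sum_t x_tz_t$ by choosing $x_\nu,\dots,x_1\in\Z_2^b$ in that order. The choice of $x_t$ fixes the labels on $P_t$. It shifts them all by the same amount, so they have to be made different from each other at earlier steps. The next definition measures how much of this work falls on each step.

\begin{defn}
Two distinct edges of the same ear are \emph{siblings}. They are \emph{split at $t$} if $t$ is the least index such that $z_t$ contains exactly one of them. The \emph{load} $\mu_t$ is the number of distinct classes $[\{e,f\}]$ among the siblings $e,f$ that are split at $t$.
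\end{defn}

By Fact~\ref{fact:orth} and 3-edge-connectivity, siblings in $P_s$ are always split at some $t$, and clearly $t>s$. We want long ears to be rare and to have small load. Algorithm~\ref{alg:basis} achieves both. We call each pass of its outer loop a \emph{phase}.

\begin{algorithm}[ht]
\caption{Given a 3-edge-connected graph $G$, construct an ordered basis of its cycle space.}\label{alg:basis}
\begin{algorithmic}[1]
\State Start with $H:=\varnothing$ and an empty list
\While{$H\ne E$}
\State Let $G':=G/H$, and let $T$ be a BFS tree of $G'$ rooted at a vertex $r$ of maximum degree
\State For $i\ge0$, let $E_i$ be the set of edges of $G'$ with an end at distance at most $i$ from $r$
\State Let $\rho$ be the least $i\ge0$ with $|E_{i+1}|<\frac54|E_i|$
\For{each $g\in E_\rho\bs E(T)$, with fundamental cycle $C_g$ in $G'$,}
\State Append to the list a binary circulation $z$ of $G$ with $z\bs H=C_g$\label{line:lift}
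\EndFor
\State Add the edges of all these cycles $C_g$ to $H$
\EndWhile
\end{algorithmic}
\end{algorithm}

The vertices of $G'$ are the components of $(V,H)$, and its edge set is $E\bs H$. Within a phase, the \emph{level} of an edge of $G'$ is the least $i$ such that it lies in $E_i$. Each cycle $C_g$ consists of $g$ and at most two tree edges from each of the levels $0,\dots,\rho$. In particular $|C_g|\le2\rho+3$.

\begin{prop}\label{prop:ball}
In every phase: (a) $1\le|E_i|\le(4/5)^{\rho-i}|E_\rho|$ for $0\le i\le\rho$; (b) every degree in $G'$ is at most $2m(4/5)^\rho$; (c) at least $|E_\rho|/6$ circulations are appended.
\end{prop}
\begin{proof}
Part (a) follows from the choice of $\rho$. The degree of $r$ is at most $2|E_0|$, so (b) follows from (a) and the choice of $r$. Part (c) is clear if $G'$ has one vertex. Otherwise all its degrees are at least 3. Let $n'$ be the number of vertices within distance $\rho+1$ of $r$. Then $3n'\le2|E_{\rho+1}|<\frac52|E_\rho|$, and the number of tree edges in $E_\rho$ is $n'-1<\frac56|E_\rho|$.
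\end{proof}

\begin{prop}\label{prop:isbasis}
Algorithm~\ref{alg:basis} runs in polynomial time. After each phase, the list is a basis of the cycle space of $(V,H)$, and $H$ is the union of its members.
\end{prop}
\begin{proof}
Each component of $(V,H)$ has an even number of vertices of odd degree in $C_g$. Joining them in pairs by paths in $H$, and adding these paths to $C_g$ modulo 2, implements Line~\ref{line:lift}. Each phase enlarges $H$, by Proposition~\ref{prop:ball}(c).

The circulation appended for $g$ is the only one so far that contains $g$, so the list stays independent. Let $y$ be a binary circulation contained in the enlarged $H$. Add to $y$ the new circulation of each non-tree edge of $G'$ that $y$ contains. Outside the old $H$, the result is a binary circulation of $G'$ contained in $T$, and so it is empty. By induction the result is spanned by the old list.
\end{proof}

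From now on $z_1,\dots,z_\nu$ is the output of Algorithm~\ref{alg:basis}.

\begin{lmma}[Long ears are rare]\label{lmma:tail}
$\sum_{t}1.1^{\ell_t}\le250m$.
\end{lmma}
\begin{proof}
Consider one phase. For each of its ears $P_t$, charge $1.1^{\ell_t}$ to an edge of smallest level in $P_t$. If that level is $i$, then $\ell_t\le2(\rho-i)+3$. The ears are disjoint, so the total charge is at most
\[
\sum_{i=0}^{\rho}|E_i|\cdot1.1^{2(\rho-i)+3}\le1.331\,|E_\rho|\sum_{j\ge0}0.968^j<41.6\,|E_\rho|.
\]
By Proposition~\ref{prop:ball}(c) this is at most 250 per circulation appended. There are $\nu\le m$ circulations in all.
\end{proof}

For the rest of this section and the next, let $\sigma:=1.02$.

\begin{lmma}[Long ears have small load]\label{lmma:load}
$\mu_t=O(m\sigma^{-\ell_t})$, with an absolute implied constant.
\end{lmma}
\begin{proof}
Let $H$, $G'$ and $\rho$ be as at the start of the phase that appends $z_t$. Put $C:=z_t\bs H$ and $\lambda:=2\rho+3$, so that $\ell_t\le|C|\le\lambda$. We sort the siblings split at $t$ into three types, according to their ear.

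First, the ear may belong to the current phase. Then it has at most $\lambda$ edges, and one of the two siblings is on $C$. There are at most $\lambda^2$ such pairs.

Second, the ear may have more than $\lambda$ edges. Since $\ell^2=O(1.1^\ell\sigma^{-\ell})$, Lemma~\ref{lmma:tail} bounds the number of such pairs by $O(m\sigma^{-\lambda})$.

Third, the siblings $e,f$ may lie in an ear $P_s$ of an earlier phase with $\ell_s\le\lambda$. Every circulation of an earlier phase meets $\{e,f\}$ evenly. By Proposition~\ref{prop:isbasis} and Fact~\ref{fact:orth}, $\{e,f\}$ is therefore an induced edge cut of $(V,H)$. Some simple cycle contained in $z_s$ passes through $e$, and it must also pass through $f$. So both edges lie in one component $J$ of $(V,H)$. As $H$ is a union of binary circulations, $J$ has no cut edge. Deleting $e$ and $f$ thus leaves exactly two components of $J$, which we call the \emph{sides} of the pair.

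Let $Y$ be the vertex set of either side, and let $D:=\delta(Y)\bs H$. Then $\delta(Y)=\{e,f\}\cup D$, so
\[
[\{e,f\}]=[D].
\]
This has two consequences. The circulation $z_t$ meets $D$ oddly, so $J$ is one of the at most $\lambda$ vertices of $G'$ on $C$. Next, let $\Omega$ be the set of those ends of edges of $E\bs H$ that lie in $J$, so that $|\Omega|$ is the degree of $J$ in $G'$. The two sides divide $\Omega$ into two parts, which are nonempty because $[D]\neq0$, and this bipartition determines $[\{e,f\}]$.

It remains to count the bipartitions. Number the edges of each ear arbitrarily. Fix $J$ and two positions $i<j\le\lambda$, and consider the pairs of the third type in $J$ that occupy these positions. Each ear supplies at most one. Take two of them, $\{e,f\}\subseteq P_s$ and $\{e',f'\}\subseteq P_{s'}$ with $s<s'$. The simple cycle through $e$ and $f$ lies in $z_s$, so it avoids $P_{s'}$ and stays within one side of $\{e',f'\}$. The other side of $\{e',f'\}$ is connected and contains neither $e$ nor $f$, so it lies within one side of $\{e,f\}$. Hence no two of these bipartitions cross. Their parts that avoid a fixed element of $\Omega$ form a laminar family, so there are at most $2|\Omega|$ distinct bipartitions.

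Summing over $J$, $i$ and $j$, and using Proposition~\ref{prop:ball}(b), the third type gives at most $4\lambda^3m(4/5)^\rho$ classes. Proposition~\ref{prop:ball}(a) gives $1\le m(4/5)^\rho$, and $\sigma^2<5/4$. Altogether,
\[
\mu_t\le5\lambda^3m(4/5)^\rho+O(m\sigma^{-\lambda})=O(m\sigma^{-\lambda})=O(m\sigma^{-\ell_t}).\qedhere
\]
\end{proof}

\section{Identifying All Cut Pairs}\label{sec:pairs}
We continue to assume that $G$ is 3-edge-connected with $m\ge1$, so our task is to give the edges distinct nonzero labels. Let $N:=2^b$. We use circulations of the form
\[
\phi(e)=\sum_{t\,:\,e\in z_t}x_t\qquad(x_1,\dots,x_\nu\in\Z_2^b).
\]
If $t$ is the least index such that $z_t$ meets $F$ oddly, then $\phi(F)$ is $x_t$ plus a sum of coefficients $x_s$ with $s>t$. Once those are fixed, the requirement $\phi(F)\ne\zero$ excludes exactly one value of $x_t$, and this value depends only on $[F]$. In particular the conditions in Algorithm~\ref{alg:pairs} can be checked at the moment they are imposed.

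\begin{algorithm}[ht]
\caption{Given a 3-edge-connected graph $G$ and $b$, try to construct a 2-faithful $b$-bit circulation.}\label{alg:pairs}
\begin{algorithmic}[1]
\State Compute $z_1,\dots,z_\nu$ by Algorithm~\ref{alg:basis}, and let $X:=\varnothing$\Comment{$X$ holds the labels used so far}
\For{$t:=\nu$ down to 1}
\State Call a value of $x_t$ \emph{admissible} if it makes
\Statex \qquad\quad (i) $\phi(e)\notin X$ for all $e\in P_t$,
\Statex \qquad\quad (ii) $\phi(e)\ne\zero$ for all $e\in P_t$, and
\Statex \qquad\quad (iii) $\phi(\{e,f\})\ne\zero$ for all siblings $e,f$ split at $t$
\State Choose $x_t$ uniformly among the admissible values, or fail if there are none
\State Add the labels of $P_t$ to $X$
\EndFor
\end{algorithmic}
\end{algorithm}

If the algorithm does not fail, its output is 2-faithful: (i) separates edges of different ears, (iii) separates siblings, and (ii) excludes zero. The danger is in (i). It excludes $\ell_t$ translates of $X$, and for a long ear these could cover the group even when $X$ has small density. We show that the random choices prevent this. The labels on an ear are not known in advance, even up to translation, so we keep room for every possible pattern.

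\begin{defn}
Let $L:=\max_t\ell_t$. For $B\subseteq\Z_2^b$, let $g(B)$ be the number of $y\in\Z_2^b$ such that $B+y$ is disjoint from $X$. The set $X$ is \emph{roomy} if $g(B)\ge N\sigma^{-|B|}$ whenever $1\le|B|\le L$.
\end{defn}

\begin{prop}\label{prop:success}
There is an absolute constant $c$ such that, if $N\ge cm$, then Algorithm~\ref{alg:pairs} fails with probability at most $1/N$.
\end{prop}
\begin{proof}
By Lemma~\ref{lmma:tail}, $\sum_t\ell_t\sigma^{\ell_t}=O(m)$. Together with Lemma~\ref{lmma:load}, this shows that for $c$ large enough,
\begin{equation}\label{eq:slack}
\ell_t+\mu_t\le\tfrac12N\sigma^{-\ell_t}\ \text{ for all $t$},
\qquad\text{and}\qquad
\sum_t\ell_t\sigma^{\ell_t}\le\frac{N\ln\sigma}{16}.
\end{equation}
Put $\kappa:=2L^2\sigma^L/N$. Since $\sigma<\sqrt{1.1}$ and $1.1^L\le250m\le N$, we have $\kappa=O(N^{-1/2})$. As $N\ge c$, we may therefore also assume that
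\begin{equation}\label{eq:kappa}
\kappa\le1\qquad\text{and}\qquad\sigma^{-1/(2\kappa)}\le N^{-3}.
\end{equation}

Suppose $X$ is roomy at the start of step $t$. The labels of $P_t$ form a translate, by $x_t$, of a known set of at most $\ell_t$ vectors. So at least $N\sigma^{-\ell_t}$ values satisfy (i). Conditions (ii) and (iii) exclude at most $\ell_t+\mu_t$ values. By \eqref{eq:slack}, at least $\frac12N\sigma^{-\ell_t}$ values are admissible. The empty set is roomy, so it suffices to bound the probability that $X$ ever ceases to be roomy. For the analysis, stop the algorithm if that happens.

Fix $B$ with $|B|=j$, where $1\le j\le L$, and follow the quantity $Y:=\ln(N/g(B))$, which starts at 0. Consider a step $t$ that begins with $X$ roomy. Let $g$ be the value of $g(B)$ before the step, and let $D$ be the amount by which it drops. A translate $B+y$ is lost only if one of its $j$ elements equals one of the $\ell_t$ new labels. Each value of $x_t$ thus destroys at most $j\ell_t$ translates, and each translate is destroyed by at most $j\ell_t$ values of $x_t$. Conditional on the past, we obtain
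\[
\frac Dg\le\frac{L^2}{N\sigma^{-L}}=\frac\kappa2,
\qquad\qquad
\Ex\left[\frac Dg\right]\le\frac{2j\ell_t\sigma^{\ell_t}}{N}.
\]
Since $D/g\le1/2$, the step increases $Y$ by $-\ln(1-D/g)\le2D/g\le\kappa$. For $u\in[0,1]$ we have $\exp(u)\le1+2u$. Hence the step multiplies $\exp(Y/\kappa)$ by a factor whose conditional expectation is at most $\exp(8j\ell_t\sigma^{\ell_t}/(N\kappa))$. Multiplying over all steps and using \eqref{eq:slack}, the final value of $Y$ satisfies $\Ex[\exp(Y/\kappa)]\le\sigma^{j/(2\kappa)}$. Markov's inequality and \eqref{eq:kappa} give
\[
\Pr[g(B)<N\sigma^{-j}\text{ at the end}]=\Pr[Y>j\ln\sigma]\le\sigma^{-j/(2\kappa)}\le N^{-3j}.
\]
There are at most $N^j$ sets of size $j$. So $X$ ceases to be roomy with probability at most $\sum_{j\ge1}N^{-2j}\le1/N$.
\end{proof}

\begin{thm}\label{thm:pairs}
Every connected graph satisfies $\log(m^*+1)\le b_2(G)\le\log(m^*+1)+O(1)$. A circulation within the upper bound can be found by a Las Vegas algorithm in expected polynomial time.
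\end{thm}
\begin{proof}
The lower bound is Corollary~\ref{cor:easy}. If $m^*=0$ then no bits are needed. Otherwise, pass to the graph of Proposition~\ref{prop:reduce}, take $b:=\lceil\log(cm^*)\rceil$, and repeat Algorithm~\ref{alg:pairs} until it succeeds. Each run takes polynomial time because $N=O(m^*)$. The algorithm never has to test whether $X$ is roomy.
\end{proof}

\section{Identifying All Cut Vertices}\label{sec:vertices}
We return to an arbitrary connected loopless graph. By Proposition~\ref{prop:linear}, a bit of a circulation is a linear functional on $W$, and we need a few functionals whose common kernel $K$ meets every local space only in zero. We choose them one at a time. While the largest dimension of $K\cap W_v$ is at least 3, a single functional will lower it by one. Once it is at most 2, three more functionals will finish the job. The two stages use the following classical results.

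\begin{fact}[Rado \cite{Rad42}]\label{fact:rado}
Let $(A_v)_{v\in S}$ be a finite family of subspaces with $\dim\sum_{v\in I}A_v\ge|I|$ for all $I\subseteq S$. Then there are linearly independent vectors $w_v\in A_v$, one for each $v\in S$.
\end{fact}

\begin{fact}[Edmonds \cite{Edm65}]\label{fact:edmonds}
Let $\Pi$ be a finite set of vectors with $|\Pi'|\le3\rank(\Pi')$ for all $\Pi'\subseteq\Pi$. Then $\Pi$ is a union of three linearly independent sets.
\end{fact}

Over $\Z_2$, both conclusions can be computed in polynomial time, by matroid intersection \cite{Edm70} and matroid partition \cite{Edm65} respectively. To verify the hypotheses we need to understand how local spaces depend on one another.

\subsection{Relations among Local Spaces}\label{sec:relations}
Fix a set $S\subseteq V^*$ with $|S|\ge2$, and for each $v\in S$ a subspace $A_v\subseteq W_v$ of dimension $a_v$. Put $A:=\sum_{v\in S}A_v$. Let $R$ be the space of \emph{relations}, that is, tuples $(w_v)_{v\in S}$ with $w_v\in A_v$ and $\sum_vw_v=0$. Then
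\begin{equation}\label{eq:dim}
\dim A=\sum_{v\in S}a_v-\dim R.
\end{equation}
For $I\subseteq S$, let $R_I$ be the projection of $R$ to the coordinates in $I$, and write $R_v$ for $R_{\{v\}}$.

A \emph{piece} is either a single edge with both ends in $S$, or the set of all edges with an end in a given component of $G-S$. The pieces partition $E$. Each piece has edges at two or more vertices of $S$, because $G$ is connected and $S$ contains no cut vertex. For an edge set $F$, write $F_v:=F\cap\delta(v)$. If $F$ is a union of pieces, and $Y$ is the vertex set of the components of $G-S$ involved, then
\begin{equation}\label{eq:pieces}
\sum_{v\in S}F_v=\delta(Y).
\end{equation}
Let $\cF$ be the vector space of all unions of pieces $F$ such that $[F_v]\in A_v$ for every $v\in S$. Note that $E\in\cF$.

\begin{prop}\label{prop:onto}
The linear map $F\mapsto([F_v])_{v\in S}$ sends $\cF$ onto $R$.
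\end{prop}
\begin{proof}
Its image lies in $R$ by \eqref{eq:pieces}. Conversely, represent a given relation by sets $D_v\subseteq\delta(v)$, so that $\sum_vD_v=\delta(Y)$ for some $Y$. For each $v\in Y\cap S$, replace $D_v$ by $\delta(v)\bs D_v$ and remove $v$ from $Y$. This preserves both the equation and the classes $[D_v]$. Now $Y$ avoids $S$, and every edge of $\delta(Y)$ has an end in $S$, so $Y$ is a union of components of $G-S$. An edge from $v$ to such a component lies in $D_v$ exactly when the component is in $Y$. An edge joining $u,v\in S$ lies in both or neither of $D_u$ and $D_v$. Hence there is a union of pieces $F$ with $F_v=D_v$ for all $v$.
\end{proof}

Put two edges in the same \emph{cell} if every member of $\cF$ contains both or neither. Each cell is a union of pieces. We regard a cell $p$ also as the linear functional on $\cF$ that equals 1 on $F$ exactly when $p\subseteq F$, and the \emph{rank} of a set of cells refers to these functionals. Distinct cells give distinct functionals, and all of them equal 1 on $E$. Let $Q_v$ be the set of cells that meet $\delta(v)$. Every cell lies in at least two of the sets $Q_v$.

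\begin{prop}\label{prop:cells}
For nonempty $I\subseteq S$ we have $\dim R_I\le\rank\bigl(\bigcup_{v\in I}Q_v\bigr)-1$, with equality if $|I|=1$.
\end{prop}
\begin{proof}
The tuple $(F_v)_{v\in I}$ records exactly which of these cells lie in $F$. So their rank is the dimension of the space of all such tuples with $F\in\cF$. By Proposition~\ref{prop:onto}, taking classes maps this space onto $R_I$. The kernel contains the nonzero tuple $(\delta(v))_{v\in I}$. If $|I|=1$ it contains no other nonzero tuple, by Proposition~\ref{prop:linear}(c).
\end{proof}

\begin{lmma}\label{lmma:half}
$\dim A\ge1+\frac12\sum_{v\in S}(a_v-1)$.
\end{lmma}
\begin{proof}
Take a maximal independent set of cells, of size $\tau$. By Proposition~\ref{prop:cells}, each $Q_v$ contains at most $a_v+1$ of them. Each of them lies in two sets $Q_v$, so $2\tau\le\sum_v(a_v+1)$. The same proposition with $I=S$ gives $\dim R\le\tau-1$. Now apply \eqref{eq:dim}.
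\end{proof}

\subsection{The Last Three Bits}
For a subspace $A$ of $W$, let $\Pi(A)$ be the set of nonzero vectors of $A$ that lie in at least one local space.

\begin{lmma}\label{lmma:three}
If $\dim(A\cap W_v)\le2$ for every $v\in V^*$, then $|\Pi(A)|\le3\dim A$.
\end{lmma}
\begin{proof}
Let $A$ be a counterexample of least dimension. Every subspace $A'$ of $A$ satisfies the hypothesis, and $\Pi(A')=\Pi(A)\cap A'$. By minimality,
\begin{equation}\label{eq:minimal}
\text{a subspace of codimension $j\ge1$ in $A$ misses more than $3j$ vectors of $\Pi(A)$.}\tag{$\star$}
\end{equation}
Put $A_v:=A\cap W_v$ and $S:=\{v\in V^*\mid A_v\ne0\}$. By \eqref{eq:minimal}, $A=\sum_{v\in S}A_v$. Also $|S|\ge2$, since $|\Pi(A)|>3$. So Section~\ref{sec:relations} applies, with each $a_v\in\{1,2\}$.

\begin{clm}\label{clm:full}
$R_v=A_v$ for every $v\in S$.
\end{clm}
\begin{proof}
Otherwise choose a hyperplane $B$ of $A_v$ that contains $R_v$, and let $A':=B+\sum_{u\ne v}A_u$. If $w\in A_v\cap A'$, then $w+w'\in R_v$ for some $w'\in B$, and so $w\in B$. Hence $A'$ has codimension 1 in $A$. The only vectors of $\Pi(A)$ that it misses are the at most two in $A_v\bs B$. This contradicts \eqref{eq:minimal}.
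\end{proof}

By Proposition~\ref{prop:cells}, $Q_v$ has rank $a_v+1$. Its cells all equal 1 on $E$, so there are at most $2^{a_v}$ of them. This leaves three possibilities. If $a_v=1$, then $Q_v$ consists of two independent cells. If $a_v=2$, then it consists either of three independent cells, or of four cells whose functionals sum to zero. In the last case we call $v$ \emph{square}. Let $n_i$ be the number of $v\in S$ with $|Q_v|=i$, for $i=2,3,4$.

\begin{clm}\label{clm:single}
Let $p\in Q_v$. Then $[p_v]\neq0$, and $[p_v]\in A$ if and only if $v$ is not square.
\end{clm}
\begin{proof}
The set $p_v=p\cap\delta(v)$ is a nonempty proper subset of $\delta(v)$, so its class is nonzero. If $v$ is not square, then $Q_v$ is independent, so some $F\in\cF$ has $F_v=p_v$. Hence $[p_v]\in A_v$. Conversely, if $[p_v]\in A$, then $[p_v]\in A_v=R_v$. By Proposition~\ref{prop:onto}, some $F\in\cF$ has $F_v=p_v$ or $F_v=\delta(v)\bs p_v$. For a square $v$ this is impossible, since $F$ contains an even number of the four cells.
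\end{proof}

\begin{clm}\label{clm:indep}
The sets $Q_v$ of the square vertices, viewed as vectors over $\Z_2$ indexed by the cells, are linearly independent.
\end{clm}
\begin{proof}
Otherwise let $I$ index a minimal dependent subfamily, and let $j:=|I|$. These $j$ sets sum to zero, so each cell in their union is covered at least twice, and the union has at most $2j$ cells. The sets also give $j-1$ independent linear dependencies among those cells. So the union has rank at most $j+1$, and $\dim R_I\le j$ by Proposition~\ref{prop:cells}. Let $A':=\sum_{u\in S\bs I}A_u$. The summation map from $\prod_{v\in I}A_v$ to $A/A'$ is onto and has kernel $R_I$. Thus $A'$ has codimension at least $2j-j=j$. It misses at most $3j$ vectors of $\Pi(A)$, which contradicts \eqref{eq:minimal}.
\end{proof}

Let $q$ be the number of cells. By Claim~\ref{clm:indep} they have rank at most $q-n_4$, and so $\dim R\le q-n_4-1$.

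To bound $q$, let each square vertex give weight $1/2$ to each of its cells, and let every other vertex of $S$ give weight $1/3$ to each of its cells. A cell that lies in three or more sets $Q_v$ receives at least 1. If a cell $p$ lies only in $Q_u$ and $Q_v$, then $[p_u]=[p_v]$ by \eqref{eq:pieces}. By Claim~\ref{clm:single}, both or neither of $u,v$ are square. In the first case $p$ receives 1. In the second case it receives $2/3$, and we call it \emph{light}. If there are $h$ light cells, then $q-h/3\le\frac23n_2+n_3+2n_4$. With \eqref{eq:dim} this gives
\begin{equation}\label{eq:count}
3\dim A\ \ge\ 3(n_2+2n_3+2n_4)-3(q-n_4-1)\ \ge\ n_2+3n_3+3n_4-h+3.
\end{equation}

Finally we bound $|\Pi(A)|$. Form an auxiliary multigraph whose nodes are the pairs $(v,w)$ with $v\in S$ and $0\ne w\in A_v$. There are $n_2+3n_3+3n_4$ nodes. Each light cell $p\in Q_u\cap Q_v$ gives an edge from $(u,[p_u])$ to $(v,[p_v])$. Adjacent nodes carry the same vector, so $|\Pi(A)|$ is at most the number of components.

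If $|Q_v|=3$, the three vectors $[p_v]$ are nonzero and sum to zero, so they are distinct and the nodes of $v$ have degree at most one. The nodes of a square vertex are isolated. A cycle of the auxiliary graph therefore uses only vertices $v$ with $|Q_v|=2$, and it uses both cells of each. The union of the cells on such a cycle contains every edge at each vertex of $G$ that it touches. As $G$ is connected, this union is $E$, and the cycle is the entire auxiliary graph. So the auxiliary graph is a forest or a single cycle, and
\[
|\Pi(A)|\le n_2+3n_3+3n_4-h+1.
\]
By \eqref{eq:count}, $A$ is not a counterexample.
\end{proof}

\subsection{Constructing the Circulation}
Algorithm~\ref{alg:vertices} puts the two stages together. It repeatedly uses the fact that a linear functional can be prescribed freely on an independent set.

\begin{algorithm}[ht]
\caption{Given a connected loopless graph $G$, construct a vertex-faithful circulation.}\label{alg:vertices}
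\begin{algorithmic}[1]
\State Let $K:=W$\Comment{$K$ is the common kernel of the bits chosen so far}
\For{$a:=\Delta^*-1$ down to 3}
\State Let $S:=\{v\in V^*\mid\dim(K\cap W_v)=a\}$
\State Find linearly independent vectors $w_v\in K\cap W_v$, one for each $v\in S$\label{line:rado}
\State Take as the next bit a functional $z$ that equals 1 on every $w_v$, and let $K:=K\cap\ker z$
\EndFor
\State Cover $\Pi(K)$ by three linearly independent sets\label{line:edmonds}
\State For each of the three sets, take as a further bit a functional that equals 1 on all its members
\end{algorithmic}
\end{algorithm}

\begin{thm}\label{thm:vertices}
Every connected loopless graph on at least two vertices satisfies $\Delta^*-1\le b_V(G)\le\max\{\Delta^*,3\}$. Algorithm~\ref{alg:vertices} finds a vertex-faithful circulation of length $\max\{\Delta^*,3\}$ in deterministic polynomial time.
\end{thm}
\begin{proof}
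The lower bound is Corollary~\ref{cor:easy}. We claim that $\dim(K\cap W_v)\le a$ for all $v\in V^*$ at the start of iteration $a$. This holds initially. Since $a\ge3$, Lemma~\ref{lmma:half} gives $\dim\sum_{v\in I}(K\cap W_v)\ge|I|$ for every $I\subseteq S$ with $|I|\ge2$, and the inequality is trivial for smaller $I$. By Fact~\ref{fact:rado}, Line~\ref{line:rado} succeeds. The new bit lowers $\dim(K\cap W_v)$ for every $v\in S$, which maintains the claim.

After the loop, $\dim(K\cap W_v)\le2$ for all $v\in V^*$. This also holds when $\Delta^*\le3$ and the loop is empty. For $\Pi'\subseteq\Pi(K)$, Lemma~\ref{lmma:three} applied to the span of $\Pi'$ gives $|\Pi'|\le3\rank(\Pi')$. By Fact~\ref{fact:edmonds}, Line~\ref{line:edmonds} succeeds. Each vector of $\Pi(K)$ is nonzero under one of the last three bits, so the circulation is injective on every local space.

The length is $\max\{\Delta^*-3,0\}+3$. Line~\ref{line:rado} is a matroid intersection problem on bases of the spaces $K\cap W_v$. Line~\ref{line:edmonds} is a matroid partition problem on at most $3n$ vectors. The remaining steps use Gaussian elimination.
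\end{proof}

\begin{cor}\label{cor:vizing}
If $G$ has no cut vertex and $\Delta\ge3$, then $b_V(G)\in\{\Delta-1,\Delta\}$. Deciding which value holds is NP-hard, even for cubic graphs.
\end{cor}
\begin{proof}
Here $\Delta^*=\Delta$. A 2-bit circulation on a cubic graph with no cut vertex is vertex-faithful exactly when each vertex sees all three nonzero labels. So $b_V(G)=2$ if and only if $G$ is 3-edge-colourable. Deciding this for connected cubic graphs is NP-hard \cite{Hol81}. Those with a cut vertex can be discarded, since they have a cut edge and are never 3-edge-colourable.
\end{proof}

\section{Bounds for Larger Cuts}\label{sec:larger}
In this section $k\ge3$ is fixed, and implied constants may depend on $k$. We first note that a greedy choice improves on the union bound by almost $\log m$ bits.

\begin{prop}\label{prop:greedy}
Every connected graph with $m\ge2$ edges has $b_k(G)\le(k-1)\log m+\log\log m+O(1)$.
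\end{prop}
\begin{proof}
By Proposition~\ref{prop:reduce} we may assume that $G$ is 3-edge-connected. Choose $x_\nu,\dots,x_1$ in turn, as in Section~\ref{sec:pairs}. A set $F$ with $|F|\le k$ and $[F]\ne0$ excludes one value of $x_t$, where $z_t$ is the first basis element to meet $F$ oddly. If $P_s$ is the first ear that meets $F$, then $z_s\cap F=P_s\cap F$, and the earlier basis elements avoid $F$. So either $s=t$, or $F$ contains two siblings. By Lemma~\ref{lmma:tail}, each ear has $O(\log m)$ edges and there are $O(m)$ pairs of siblings. Hence $O(m^{k-1}\log m)$ values are excluded at each step, and any larger group suffices.
\end{proof}

For the lower bound, we use graphs that can be recovered from the \emph{unordered set} of their labels. We then show that a small group has too few suitable subsets to encode all of these graphs. Call a connected simple $k$-regular graph \emph{plain} if its only nonempty induced edge cuts of size at most $k$ are the stars $\delta(v)$.

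\begin{fact}[See \cite{Wor99} for (a)--(c) and \cite{Bol88} for (d)]\label{fact:random}
Let $n\to\infty$ through even values. (a) There are at least $n^{kn/2}2^{-O(n)}$ simple $k$-regular graphs on $n$ labelled vertices. (b) A uniformly random one is triangle-free with probability bounded away from zero. (c) For each fixed $s$, with probability $1-o(1)$, no set of at most $s$ of its vertices spans more edges than vertices. (d) There is $\epsilon>0$ such that, with probability $1-o(1)$, it has $|\delta(Y)|\ge\epsilon|Y|$ whenever $|Y|\le n/2$.
\end{fact}

\begin{lmma}\label{lmma:plain}
For large even $n$ and $m=kn/2$, there are at least $m^{(1-2/k)m}2^{-O(m)}$ pairwise non-isomorphic plain graphs on $n$ vertices.
\end{lmma}
\begin{proof}
A constant fraction of the labelled graphs have the properties in (b), (c) and (d), with $s=\lceil k/\epsilon\rceil$. In such a graph, suppose that $1\le|Y|\le n/2$ and $|\delta(Y)|\le k$. By (d), $|Y|\le s$. By (c), $(k-2)|Y|\le k$, so $|Y|\le3$. By (b), $Y$ spans a forest, so $(k-2)|Y|+2\le k$ and $|Y|=1$. The graph is therefore plain. Dividing the count in (a) by $n!$ gives the bound.
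\end{proof}

\begin{thm}\label{thm:lower}
For every fixed $k\ge3$ and every sufficiently large even $n$, some connected $k$-regular graph on $n$ vertices has
\[
b_k(G)\ge\left(\left\lfloor\frac k2\right\rfloor+1-\frac2k\right)\log m-O(\log\log m).
\]
\end{thm}
\begin{proof}
Let $h:=\lfloor k/2\rfloor$. Suppose that every plain graph on $n$ vertices has a $k$-faithful $b$-bit circulation, and let $N:=2^b$. We may assume $N\le m^{h+1-2/k}$, since otherwise we are done. The labels of such a circulation form a set $X$ of $m$ distinct vectors. Its nonempty zero-sum subsets of size at most $k$ are exactly the stars of the graph. So $X$ determines the graph up to isomorphism, and it suffices to count the possible sets $X$.

If $k=3$, there are at most $\binom Nm\le(3N/m)^m$ sets, and Lemma~\ref{lmma:plain} gives $N=\Omega(m^{4/3})$. From now on let $k\ge4$, so that $h\ge2$.

Let $s:=\lceil m/\log m\rceil$. The graph has a matching of at least $m/(2k)\ge s$ edges. Let $M\subseteq X$ be the labels of $s$ of them. A star has at most one label in $M$, so
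\begin{equation}\label{eq:outside}
\text{a nonempty zero-sum subset of $X$ of size at most $2h$ has at least three elements outside $M$.}\tag{$\ddagger$}
\end{equation}
In particular, the subsets of $M$ of size at most $h$ have distinct sums. Let $\Sigma$ be the set of sums of $(h-1)$-subsets of $M$, so that $|\Sigma|=\Theta(s^{h-1})$. Define a graph $\Lambda$ on $\Z_2^b$ by joining distinct $u,u'$ when $u+\Sigma$ meets $u'+\Sigma$. It depends only on $M$. By \eqref{eq:outside}, $X\bs M$ is an independent set of $\Lambda$.

\begin{clm}\label{clm:dense}
Let $u_0:=2N/|\Sigma|$. There is $\beta=\Theta(s^h/N)$ such that every set $U$ of at least $u_0$ vertices of $\Lambda$ contains a vertex with at least $\beta|U|$ neighbours in $U$.
\end{clm}
\begin{proof}
Let $u\ne u'$. An element common to $u+\Sigma$ and $u'+\Sigma$ corresponds to two $(h-1)$-subsets $I,J$ of $M$ whose symmetric difference has sum $u+u'$. Say this difference has $2j$ elements, where $1\le j\le h-1$. Any $\max\{0,2j-h\}$ of them determine the others, because the others number at most $h$ and have a known sum. There are $O(1)$ ways to divide them between $I$ and $J$, and at most $s^{h-1-j}$ choices for $I\cap J$. Since $\max\{h-1-j,\,j-1\}\le h-2$, the two translates share $O(s^{h-2})$ elements.

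For $y\in\Z_2^b$, let $r(y)$ count the $u\in U$ with $y\in u+\Sigma$. By the Cauchy--Schwarz inequality,
\[
\sum_yr(y)(r(y)-1)\ge\frac{|U|^2|\Sigma|^2}{N}-|U||\Sigma|\ge\frac{|U|^2|\Sigma|^2}{2N}.
\]
Each ordered pair of adjacent vertices of $U$ contributes $O(s^{h-2})$ to the left side, and other pairs contribute nothing. So there are $\Omega(|U|^2s^h/N)$ adjacent pairs.
\end{proof}

We now encode $X\bs M$ by the Kleitman--Winston procedure. Start with $U:=\Z_2^b$ and $Q:=\varnothing$. While $|U|\ge u_0$, take a vertex $u\in U$ with the most neighbours in $U$, breaking ties by a fixed order. If $u\notin X\bs M$, delete $u$ from $U$. Otherwise add $u$ to $Q$, and delete $u$ and its neighbours from $U$.

At the end $X\bs M\subseteq Q\cup U$, and the whole run can be replayed from $M$ and $Q$. Each addition to $Q$ multiplies $|U|$ by at most $1-\beta$, so
\[
|Q|\le1+\beta^{-1}\ln N=O(m^{1-2/k}\log^{h+1}m)=O(m/\log m).
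\]
As $\log N=O(\log m)$, there are $2^{O(m)}$ choices for $M$ and $Q$. The rest of $X$ consists of at most $m$ elements of the final set $U$, which has fewer than $u_0$ elements. Hence there are at most $2^{O(m)}\max\{1,u_0/m\}^m$ possible sets $X$. By Lemma~\ref{lmma:plain}, $u_0=\Omega(m^{2-2/k})$. Therefore
\[
N=\tfrac12u_0|\Sigma|=\Omega\bigl(m^{h+1-2/k}/\log^{h-1}m\bigr).\qedhere
\]
\end{proof}

\section{Future Work}\label{sec:future}
Both values in Corollary~\ref{cor:vizing} occur for $\Delta=3$, but we know no 2-connected graph with $\Delta\ge4$ that needs $\Delta$ bits. Do $\Delta-1$ bits always suffice in that range?

The additive constant in Theorem~\ref{thm:pairs} is large, and we have not tried to reduce it. Is one bit above $\lceil\log(m^*+1)\rceil$ always enough? We also lack a deterministic polynomial-time construction for that theorem, and we have no fast distributed construction for either cut pairs or cut vertices.

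The widest gap is for larger cuts. Already for $k=3$, our bounds place the worst-case length only between $(4/3-o(1))\log m$ and $(2+o(1))\log m$.

\end{document}
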